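\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\absconv}{absconv}
\DeclareMathOperator{\vol}{vol}

\title{Entropy of the absolute convex hull of tensors:\\ a proof with one ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Psi$ be a subset of the unit ball of a Hilbert space that has polynomial covering numbers and lies, for every $\epsilon$, within $\epsilon$ of a linear space of dimension $O(\epsilon^{-W})$. Van de Geer showed that the absolute convex hull of the $d$-fold tensors $\Psi\otimes\cdots\otimes\Psi$ has $\epsilon$-entropy of order at most
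$$\epsilon^{-\frac{2W}{2+W}}\log^{d-1+\frac{W}{2+W}}(1/\epsilon).$$
We give a short, self-contained proof. One application of Maurey's sampling argument covers the hull by translates of an ellipsoid, and one comparison of volumes covers the ellipsoid by balls. There is no local entropy and no iteration over radii. The proof treats all $d$ at once, for vectors and for functions, and allows log-terms in the dimension of the approximating spaces.

\medskip\noindent
\emph{MSC:} Primary 41A46, 41A25; secondary 62G08.\\
\emph{Keywords:} absolute convex hull, ellipsoid, entropy, Maurey's argument, tensor, Vitali total variation.
\end{abstract}

\section{Introduction}\label{intro.section}

Consider a set $\Psi$ of elements of norm at most one in a Hilbert space, such as the columns of a matrix or a family of functions in $L_2(\mu)$. Its $d$-fold tensors form the set
$$X:=\{\psi_1\otimes\cdots\otimes\psi_d:\ \psi_1,\ldots,\psi_d\in\Psi\},$$
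and our subject is the entropy $\cH(\epsilon,\cF)$ of $\cF:=\absconv(X)$. Suppose that $\Psi$ has polynomial covering numbers and is approximated with error $O(2^{-k/W})$ by nested linear spaces of dimension proportional to $2^k$. The main result of van de Geer \cite[Corollary 4.1 and Theorem 5.2]{vdG} is that, for small $\epsilon$,
\begin{equation}\label{vdG.equation}
\cH(\epsilon,\cF)\lesssim\epsilon^{-\frac{2W}{2+W}}\log^{d-1+\frac{W}{2+W}}(1/\epsilon).
\end{equation}

The proof in \cite{vdG} has two stages. One stage constructs low-dimensional approximations of $X$, following an idea of Bass \cite{Bass}. The other turns these into entropy bounds, sharpening \cite{vdGH}. It bounds the local entropy of $\cF$, and then passes to the global entropy by iterating an inequality of Yang and Barron \cite{YB} over a geometric sequence of radii.

We prove (\ref{vdG.equation}) by constructing a cover directly at radius $\epsilon$. Maurey's argument \cite{Pisier81} approximates $f\in\cF$ by an average of randomly drawn elements of $\pm X$. In \cite{vdG} it is applied only to the part of $f$ orthogonal to an approximating space, and the localization is needed to handle the part inside that space. Our observation is that the same average already locates this second part well enough. To use this, we measure the sampling error in a weighted Hilbert norm.

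The tools are classical. Besides Maurey's argument, they are the volume bound for coverings and the idea of covering in two steps through an intermediate norm, which is the multiplicativity of entropy numbers; see \cite{Pisier89}. As in \cite{Bass,vdG}, tensors are split into the layers of a hyperbolic cross; see \cite{DTU}. Our weights amount to spending $O(K-l)$ bits on each coordinate in layer $l<K$, an allocation familiar from approximation theory, for instance from \cite[Theorem 4.1]{Tem}. What we contribute is the way these tools are combined.

\begin{example}\label{Vitali.example}
Take $\Psi=\{(\cdot-v)_+^{q-1}:\ v\in[0,1]\}\subset L_2[0,1]$. Then $\cF$ is the class associated in \cite{vdG} with $q$-th order Vitali total variation. The cases $q=1$ and $q=2$ were treated earlier in \cite{BGL} and \cite{KFG}, by way of Gaussian small ball estimates. We return to this example in Section \ref{function.section}.
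\end{example}

\subsection{Organization of the paper}
Section \ref{notation.section} fixes the notation. Section \ref{hull.section} states a covering inequality for arbitrary absolute convex hulls, and Section \ref{tensor.section} states the main result, Theorem \ref{main.theorem}. Section \ref{function.section} gives two examples, and Section \ref{conclusion.section} compares the proof with the earlier ones. The whole proof of the main result is in Sections \ref{proofhull.section} and \ref{proofmain.section}, which quote no outside theorem. The corollaries and examples are verified in Section \ref{proofrest.section}.

\section{Notation and definitions}\label{notation.section}

Hilbert spaces are real, with norm $\|\cdot\|$, and the sets $\Psi$ and $X$ are nonempty. The orthogonal projection of $f$ on a closed subspace $\cV$ is written $f^{\cV}$. The set $\absconv(X)$ is the closure of the set of finite sums $\sum_j\beta_jx_j$ with $x_j\in X$ and $\sum_j|\beta_j|\le1$. Equivalently, it is the closed convex hull of $X\cup(-X)$.

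Tensors of elements of a Hilbert space $\HH$ belong to the Hilbert space $\HH^{\otimes d}$, in which
$\langle\psi_1\otimes\cdots\otimes\psi_d,\phi_1\otimes\cdots\otimes\phi_d\rangle=\prod_i\langle\psi_i,\phi_i\rangle$.
For $\HH=\R^m$ they are Kronecker products in $\R^{m^d}$. For $\HH=L_2(\mu)$ they are the functions $\psi_1(u_1)\cdots\psi_d(u_d)$ in $L_2(\mu\times\cdots\times\mu)$.

\begin{definition}
Let $S$ be a subset of a Hilbert space. We write $N(\epsilon,S)$ for the least number of closed balls of radius $\epsilon$ that cover $S$, and $\cH(\epsilon,S):=\log N(\epsilon,S)$. Following \cite{vdG}, the $\epsilon$-approximation $M(\epsilon,S)$ is the least dimension of a linear space $\cV$ such that $\|x-x^{\cV}\|\le\epsilon$ for all $x\in S$.
\end{definition}

The centers of the balls are arbitrary; they can be moved into $S$ by doubling the radius. For $0<\epsilon\le1$ we put
$$L=L(\epsilon):=\log(e/\epsilon).$$
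The notation $g\lesssim h$ means $g\le Ch$, where $C$ depends only on $d$ and on the constants in the hypotheses. In particular, $C$ does not depend on $\epsilon$, on the dimension of $\HH$, or on the cardinality of $\Psi$. Hypotheses are stated for all $\epsilon\in(0,1]$. Since $N$ and $M$ are monotone in $\epsilon$, assuming them only for $\epsilon\le\epsilon_0$ changes nothing but the constants.

\section{Ellipsoids and entropy of absolute convex hulls}\label{hull.section}

Here $X$ is any subset of a Hilbert space. The following inequality says that before sampling we may shrink any direction by a factor $t$, at the price of a factor $3/t$ in the covering number.

\begin{theorem}\label{hull.theorem}
Let $p_1,\ldots,p_n$ be orthonormal and let $t_1,\ldots,t_n\in(0,1]$. Let $T$ be the linear map with $Tp_j=t_jp_j$ for all $j$ that is the identity on $\{p_1,\ldots,p_n\}^\perp$. If $\epsilon>0$ and the integer $J\ge1$ satisfy $\|Tx\|^2\le J\epsilon^2$ for all $x\in X$, then
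$$N\bigl(3\epsilon,\absconv(X)\bigr)\le\bigl(2N(\epsilon,X)\bigr)^J\prod_{j=1}^n\frac{3}{t_j}.$$
\end{theorem}

\begin{remark}
For $n=0$ this is Maurey's bound.
\end{remark}

\section{Entropy bounds for tensors}\label{tensor.section}

From now on $\Psi$ is a subset of the unit ball of a Hilbert space $\HH$, $d\ge1$ is an integer, $X$ is the set of $d$-fold tensors of $\Psi$, and $\cF=\absconv(X)$.

\begin{theorem}\label{main.theorem}
Let $A,V,W>0$ and $w\ge0$. Suppose that for all $0<\epsilon\le1$
$$N(\epsilon,\Psi)\le A\epsilon^{-V}\qquad\text{and}\qquad M(\epsilon,\Psi)\le A\epsilon^{-W}L^w .$$
Then for all $0<\epsilon\le1$
$$\cH(\epsilon,\cF)\lesssim\epsilon^{-\frac{2W}{2+W}}\,L^{\,d-1+\frac{W+2dw}{2+W}} .$$
\end{theorem}

The case $d=1$ is the bound for general absolute convex hulls in \cite[Theorem 3.3]{vdG}. The case $w=0$ gives (\ref{vdG.equation}), which we now state under its original hypotheses.

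\begin{corollary}\label{nested.corollary}
Suppose there are nested spaces $\cV_0\subset\cV_1\subset\cdots$ with $\dim\cV_k=q2^k$ and $\|\psi-\psi^{\cV_k}\|\le\gamma2^{-k/W}$ for all $\psi\in\Psi$ and $k\ge1$. If also $N(\epsilon,\Psi)\le A\epsilon^{-V}$ for $0<\epsilon\le1$, then
$$\cH(\epsilon,\cF)\lesssim\epsilon^{-\frac{2W}{2+W}}L^{\,d-1+\frac{W}{2+W}},\qquad0<\epsilon\le1 .$$
\end{corollary}

Our proof does not go through a bound for $M(\epsilon,X)$, but it yields one as a by-product. For $w=0$ this is the bound in \cite[Theorem 4.3 and Corollary 4.1]{vdG}.

\begin{corollary}\label{M.corollary}
If $M(\epsilon,\Psi)\le A\epsilon^{-W}L^w$ for $0<\epsilon\le1$, then
$$M(\epsilon,X)\lesssim\epsilon^{-W}L^{\,dw+\frac{(d-1)(2+W)}{2}},\qquad 0<\epsilon\le1 .$$
\end{corollary}

\section{Function spaces and Vitali total variation}\label{function.section}

Since $\HH$ is arbitrary, function spaces require no separate argument. For Example \ref{Vitali.example} we recover \cite[Corollary 6.1]{vdG}.

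\begin{corollary}\label{Vitali.corollary}
Let $q\ge1$ be an integer and let $\Psi=\{(\cdot-v)_+^{q-1}:\ v\in[0,1]\}\subset L_2[0,1]$, where $u_+^0$ is the indicator of $u\ge0$. Then
$$\cH(\epsilon,\cF)\lesssim\epsilon^{-\frac1q}L^{\,d-1+\frac1{2q}},\qquad 0<\epsilon\le1 .$$
\end{corollary}

\begin{remark}\label{sharp.remark}
For $r>1/2$, let $\Psi$ consist of the translates of the Bernoulli kernel $1+2\sum_{k\ge1}k^{-r}\cos ku$, normalized in $L_2$ of the circle. Theorem \ref{main.theorem} applies with $W=2/(2r-1)$ and $w=0$, and gives $\cH(\epsilon,\cF)\lesssim\epsilon^{-1/r}L^{d-1+1/(2r)}$. A multiple of $\cF$ contains the class ${\bf W}^r_{1,0}$ of convolutions of the $d$-fold product kernel with functions of $L_1$-norm at most one. The smallest radius at which $2^k$ balls of $L_2$ cover this class is of exact order $k^{-r}(\log k)^{r(d-1)+1/2}$. This is due to Kashin and Temlyakov \cite{KT} for $d=2$, and to Malykhin and Temlyakov \cite[Theorem 3.2]{MT}, building on Bilyk, Neumayer and Ullrich \cite{BNU}, for $d\ge3$. So for $d\ge2$ and any $W>0$, the power of the logarithm in (\ref{vdG.equation}) cannot be lowered.
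\end{remark}

\section{Conclusion}\label{conclusion.section}

The proof in \cite{vdG} samples after projecting out an approximating space $\cV$. In terms of Theorem \ref{hull.theorem}, this is the limiting choice $t_j=0$ on $\cV$. The sample is then not used to locate $f^{\cV}$, and a plain volume bound for this component costs $\log(1/\epsilon)$ per dimension, which is one logarithm too many. Local entropy, the inequality of \cite{YB} and the recursion in \cite[Lemma 8.1]{vdG} all serve to remove that logarithm.

With weights that decrease geometrically below a cut-off level $K$, the logarithm never appears. The number of samples is of the same order as for the projection, a coordinate at level $l<K$ costs $O(K-l)$, and $\sum_{l<K}(K-l)2^l\le2^{K+1}$. The tensor structure enters only through the covering number of $X$ and the count of multi-indices with a given sum. This count takes the place of \cite[Lemmas 9.1--9.3]{vdG}, which are written for $d=2$. A single parameter $K$ is chosen, once, at the end.

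The proofs for particular kernels rest on heavier results. Those in \cite{BGL,KFG} need small ball estimates for Gaussian sheets and their connection with entropy. The upper bound in \cite[Theorem 3.2]{MT} is deduced from Belinsky's estimate in the uniform norm \cite{Bel} and a duality theorem for entropy numbers. For upper bounds in $L_2$, the next two sections replace these tools.

\section{Proof of Theorem \ref{hull.theorem}}\label{proofhull.section}

We may assume that $N(\epsilon,X)<\infty$. Let $\cE$ be the ellipsoid $\{h:\ \|Th\|\le1\}$.

\medskip\noindent
\emph{Covering the hull by ellipsoids.}
Let $Y$ consist of the centers of a minimal $\epsilon$-cover of $X$ and their negatives. Any $f$ in the convex hull of $X\cup(-X)$ is the mean of a random element $Z$ that takes finitely many values in $X\cup(-X)$. For independent copies $Z_1,\ldots,Z_J$ of $Z$,
$$\E\Bigl\|T\Bigl(f-\frac1J\sum_{i=1}^JZ_i\Bigr)\Bigr\|^2=\frac{\E\|TZ\|^2-\|Tf\|^2}{J}\le\epsilon^2 .$$
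Fix an outcome for which the norm on the left is at most $\epsilon$, and choose $y_i\in Y$ within $\epsilon$ of $Z_i$. Since $T$ is a contraction,
$$f\in\frac1J\sum_{i=1}^Jy_i+2\epsilon\,\cE .$$
There are at most $(2N(\epsilon,X))^J$ sets of this form. Their union is closed, so it contains $\absconv(X)$.

\medskip\noindent
\emph{Covering the ellipsoid by balls.}
Let $\cV$ be the span of $p_1,\ldots,p_n$, with unit ball $B$, and let $\cE_0:=\cE\cap\cV=T^{-1}B\supset B$. Take a maximal subset $S$ of $\cE_0$ whose points are at distance greater than $1$ from each other. The balls $z+\frac12B$, $z\in S$, are disjoint and lie in $\frac32\cE_0$. Hence
$$|S|\le3^n\,\frac{\vol(\cE_0)}{\vol(B)}=\prod_{j=1}^n\frac3{t_j}.$$
If $h\in\cE$, then $\|Th^{\cV}\|^2+\|h-h^{\cV}\|^2\le1$. So $h^{\cV}\in\cE_0$ is within $1$ of $S$, by maximality, and $h$ is within $\sqrt2$ of $S$. Each translate of $2\epsilon\,\cE$ is therefore covered by $|S|$ balls of radius $2\sqrt2\,\epsilon<3\epsilon$. \qed

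\section{Proof of Theorem \ref{main.theorem}}\label{proofmain.section}

Put $s:=2/W$ and $a:=d-1+dw$.

\medskip\noindent
\emph{Levels.}
For each $k\ge0$, the hypothesis on $M$ gives a space $\cU_k$ with $\dim\cU_k\lesssim(k+1)^w2^k$ and $\|\psi-\psi^{\cU_k}\|^2\le2^{-s(k+1)}$ for all $\psi\in\Psi$. Let $\cD_0:=\cU_0$, and for $k\ge1$ let $\cD_k$ be the orthocomplement of $\cU_0+\cdots+\cU_{k-1}$ in $\cU_0+\cdots+\cU_k$. These spaces are mutually orthogonal, $\dim\cD_k\le\dim\cU_k$, and $\psi=\sum_k\psi^{\cD_k}$. Moreover $\|\psi^{\cD_k}\|^2\le2^{-sk}$, because $\cD_k\perp\cU_{k-1}$ for $k\ge1$, and because $\|\psi\|\le1$ for $k=0$. Define the mutually orthogonal spaces
$$\cG_l:=\bigoplus_{k_1+\cdots+k_d=l}\cD_{k_1}\otimes\cdots\otimes\cD_{k_d},\qquad l\ge0 .$$
There are at most $(l+1)^{d-1}$ summands, and dimensions and norms multiply under tensor products. So every $x\in X$ equals $\sum_lx^{\cG_l}$, and
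\begin{equation}\label{levels.equation}
\dim\cG_l\lesssim(l+1)^a2^l,\qquad\|x^{\cG_l}\|^2\le(l+1)^{d-1}2^{-sl}.
\end{equation}

\medskip\noindent
\emph{The ellipsoid.}
Fix an integer $K\ge1$. Let $T$ multiply $\cG_l$ by $2^{-s(K-l)}$ for each $l<K$, and be the identity on the orthocomplement of these spaces. By (\ref{levels.equation}) and $l+1\le2K(1+|K-l|)$, every $x\in X$ satisfies
\begin{equation}\label{radius.equation}
\|Tx\|^2\le2^{-sK}\sum_{l\ge0}(l+1)^{d-1}2^{-s|K-l|}\lesssim K^{d-1}2^{-sK}.
\end{equation}
The numbers $t_j$ of Theorem \ref{hull.theorem} are $2^{-s(K-l)}$, $l<K$, with multiplicity $\dim\cG_l$. Thus
$$\sum_j\log\frac3{t_j}\lesssim K^a\sum_{l<K}(K-l)2^l\lesssim K^a2^K .$$
Changing one factor at a time shows that $\|\bigotimes_i\psi_i-\bigotimes_i\phi_i\|\le\sum_i\|\psi_i-\phi_i\|$ for $\psi_i,\phi_i\in\Psi$. Hence $N(\epsilon,X)\le N(\epsilon/(2d),\Psi)^d$, and so $\log(2N(\epsilon,X))\lesssim L$. Theorem \ref{hull.theorem}, with the least admissible $J$, now gives
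\begin{equation}\label{tradeoff.equation}
\cH(3\epsilon,\cF)\lesssim\bigl(1+\epsilon^{-2}K^{d-1}2^{-sK}\bigr)L+K^a2^K .
\end{equation}

\medskip\noindent
\emph{Choice of $K$.}
Define $R$ by $\epsilon^{-2}L^dR^{-s}=L^aR$, that is,
$$R=\bigl(\epsilon^{-2}L^{1-dw}\bigr)^{\frac W{2+W}},$$
and let $K$ be the least positive integer with $2^K\ge R$. Since $R$ is a positive power of $1/\epsilon$ times a power of $L$, we have $1\le L\lesssim R$, $2^K\lesssim R$ and $K\lesssim L$. So (\ref{tradeoff.equation}) becomes
$$\cH(3\epsilon,\cF)\lesssim L^aR=\epsilon^{-\frac{2W}{2+W}}L^{\,d-1+\frac{W+2dw}{2+W}} .$$
Replacing $\epsilon$ by $\epsilon/3$ completes the proof. \qed

\section{Proofs for the remaining results of Sections \ref{tensor.section} and \ref{function.section}}\label{proofrest.section}

\noindent{\bf Proof of Corollary \ref{nested.corollary}.}
Taking the least $k\ge1$ with $\gamma2^{-k/W}\le\epsilon$ shows that $M(\epsilon,\Psi)\le2q\max\{1,\gamma^W\}\,\epsilon^{-W}$. Apply Theorem \ref{main.theorem} with $w=0$. \qed

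\medskip\noindent{\bf Proof of Corollary \ref{M.corollary}.}
The bounds (\ref{levels.equation}) and (\ref{radius.equation}) use only the hypothesis on $M$. They show that $\cV:=\bigoplus_{l<K}\cG_l$ has dimension $\lesssim K^a2^K$, and that $\|x-x^{\cV}\|^2\le\|Tx\|^2\le CK^{d-1}2^{-sK}$ for all $x\in X$. Take the least $K\ge1$ for which the last expression is at most $\epsilon^2$. By minimality, $2^{sK}\lesssim\epsilon^{-2}K^{d-1}$. Hence $K\lesssim L$ and $2^K\lesssim\epsilon^{-W}L^{(d-1)W/2}$, so that $\dim\cV\lesssim\epsilon^{-W}L^{a+(d-1)W/2}$. \qed

\medskip\noindent{\bf Proof of Corollary \ref{Vitali.corollary}.}
Split $[0,1]$ into $n$ equal intervals, and set $\psi_v:=(\cdot-v)_+^{q-1}$ to zero on an interval containing $v$. The result lies in the $qn$-dimensional space of piecewise polynomials of degree less than $q$, and is within $n^{-(q-1/2)}$ of $\psi_v$. So $M(\epsilon,\Psi)\lesssim\epsilon^{-W}$ with $W=2/(2q-1)$. Also $\|\psi_v-\psi_{v'}\|\le q|v-v'|^{1/2}$, so $N(\epsilon,\Psi)\lesssim\epsilon^{-2}$. Apply Theorem \ref{main.theorem} with $w=0$. \qed

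\medskip\noindent{\bf The hypotheses in Remark \ref{sharp.remark}.}
Truncating the Fourier series of a translate at degree $n$ gives an error $\lesssim n^{-(r-1/2)}$. This is at most $\epsilon/2$ for some $n\lesssim\epsilon^{-W}$, so $M(\epsilon,\Psi)\le2n+1\lesssim\epsilon^{-W}$. The truncated function, as an element of $L_2$, is $n$-Lipschitz in the translation parameter. Hence $N(\epsilon,\Psi)\lesssim n/\epsilon\lesssim\epsilon^{-W-1}$. \qed

\end{document}
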